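# Quiet Planting Beyond Condensation: The Free Energy of the Non-Planted Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planted constraint satisfaction problems, including densities at which planted and random instances can be told apart. We prove that the configurations having small overlap with the planted one still have exactly the free energy of the random ensemble. For the natural planting this holds at every positive temperature: up to the Kesten–Stigum degree $c_l$ in $k$-SAT with a hidden complementary pair, up to $c_l/2$ in NAE-SAT, and up to $c_l/q$ in hypergraph $q$-coloring. For graph coloring it holds at each fixed positive temperature when $q$ is large, up to degrees far beyond condensation. For $k\ge7$, the small-overlap solutions of planted $k$-SAT disappear exactly at the satisfiability threshold of random $k$-SAT. The proof rests on a reflection positivity inequality and assumes nothing about replica symmetry breaking.

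---

As the average degree $c$ of a random constraint satisfaction problem grows, its solutions are expected to split into clusters, to condense on a few of them at $c_c$, and to disappear at $c_s$. Planting produces instances that are satisfiable at any degree, by drawing only constraints that a hidden configuration satisfies. The basic question is what else this changes.

Krzakala and Zdeborová [1] gave a striking answer with the cavity method. For a suitable planting, and up to a spinodal degree $c_l$, the planted ensemble should be the random ensemble together with one planted state. Its other clusters should vanish at the same $c_s$, and its glass phase should be the same. The prediction was extended to $k$-SAT in [2], and it underlies the analysis of simulated annealing on planted instances [3].

Below condensation the prediction follows from the asymptotic equivalence of the two ensembles [4–6]. Beyond condensation that equivalence fails, and to our knowledge the prediction has remained open. Interpolation [7,8] and the recent proofs of the Mézard–Parisi formula [9] use a convexity that planting destroys. The closest results concern Gaussian multi-species models. There, Bates and Sohn [10] bound balanced models from below by a single-species one, and Chen, Issa and Mourrat [11] solve non-convex models with centered Ising spins.

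In this Letter we prove the prediction for the free energy, in explicit ranges of degrees, without computing the free energy of either ensemble. The main step is an inequality saying that a variable cannot amplify a perturbation passing through it, whatever the structure of the Gibbs measure.

*The two ensembles —* Colors are elements of $\mathbb Z_q$. A constraint consists of $k\ge2$ literals and a set $B$ of colors. A configuration $\sigma\in\mathbb Z_q^N$ violates it if all $k$ literals take the same value and this value lies in $B$. We consider three problems.

- **Coloring:** the literals are the variables and $B=\mathbb Z_q$. The case $k=2$ is graph coloring.
- **NAE-SAT:** $q=2$, the literals are the variables and their negations, and $B=\mathbb Z_2$.
- **SAT:** as NAE-SAT, but $B$ is $\{0\}$ or $\{1\}$ with equal probability.

We call the last two problems *signed*. Put $\omega=\mathbb P(0\in B)$, which is $1/2$ for SAT and $1$ otherwise. The *random ensemble* has a Poisson number, of mean $cN/k$, of independent constraints with independent uniform literals.

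For the *planted ensemble*, let $q$ divide $N$ and fix a configuration $\tau$ that uses each color $N/q$ times. The *label* of a literal is its value under $\tau$, and $L_a$ is the set of literals with label $a$. The number of constraints and their sets $B$ are drawn as before. The labels $(a_1,\dots,a_k)$ of a constraint are drawn from a law $P_B$, and its $i$th literal is uniform in $L_{a_i}$. Let

$$g_B(x)=\sum_{a_1,\dots,a_k}P_B(a_1,\dots,a_k)\,x_{a_1}\cdots x_{a_k}.$$

The planting law is *admissible with parameter* $\lambda$ if $P_B$ is exchangeable, adding $1$ to all labels maps $P_B$ to $P_{B+1}$, and

$$0<\partial_bg_B(x)-\partial_ag_B(x)\le\frac{k(k-1)\lambda}{q}\,\|x\|_\infty^{k-2}\,(x_a-x_b)\tag{1}$$

for all $x\in[0,1]^q$ with $x_a>x_b$. There are two standard examples.

The *natural law* of [1] is uniform on non-constant label tuples. In SAT it hides both $\tau$ and its complement [12]. The middle term of (1) is $k(x_a^{k-1}-x_b^{k-1})/(q^k-q)$, so (1) holds with $\lambda=1/(q^{k-1}-1)$.

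The *reweighted law* for SAT with $k\ge3$ [2,13] hides a single assignment. For $B=\{0\}$, a tuple with $j\ge1$ ones has weight $\gamma^j$ and the zero tuple is excluded. Here $\gamma\in(0,1)$ solves $(1-\gamma)(1+\gamma)^{k-1}=1$. Then

$$\partial_1g_B-\partial_0g_B=\frac{k(1-\gamma)}{2\gamma}\Big[x_0^{k-1}-\Big(\frac{x_0+\gamma x_1}{1+\gamma}\Big)^{k-1}\Big],$$

so (1) holds with $\lambda=(1-\gamma)/(1+\gamma)=(1+\gamma)^{-k}$.

In both examples the Kesten–Stigum degree is $c_l=1/[(k-1)\lambda^2]$.

Let $H(\sigma)$ count the violated constraints. At inverse temperature $\beta$ put $\theta=1-e^{-\beta}$ and $Z(\Omega)=\sum_{\sigma\in\Omega}e^{-\beta H(\sigma)}$, and write $Z$ for the unrestricted sum. In the random ensemble, $N^{-1}\log Z$ and $N^{-1}\min H$ converge in probability to constants $f(c,\beta)$ and $e(c)$; we recall why below. Finally, let $R_{as}(\sigma)$ be the fraction of the literals in $L_a$ that take the value $s$, and set

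$$\Omega_\rho=\{\sigma:\ R_{as}(\sigma)\le\rho\ \text{ for all }a,s\}.$$

In the signed problems, $\Omega_\rho$ consists of the assignments at Hamming distance at least $(1-\rho)N$ from both $\tau$ and its complement. We abbreviate "with probability tending to one" by w.h.p.

*Phase diagram away from the planted solution —* Our main result is the following.

**Theorem 1.** *Consider any of the three problems with an admissible planting law. Let $c>0$, $0<\beta<\infty$ and $1/q<\rho\le1$ satisfy*

$$\kappa(\rho):=\theta\,\omega\,c\,(k-1)\,\lambda\,\rho^{k-2}<1.\tag{2}$$

*Then, in the planted ensemble:*

*(a) $N^{-1}\log Z(\Omega_\rho)\to f(c,\beta)$ in probability.*

*(b) For every $\varepsilon>0$ there is $\varepsilon'>0$ such that w.h.p.*

$$Z\big(\Omega_\rho\cap\{\max_{a,b,s}|R_{as}-R_{bs}|\ge\varepsilon\}\big)\le e^{N(f(c,\beta)-\varepsilon')}.$$

For the natural law, $\kappa(1/q)=\theta\omega q(1-q^{1-k})\,c/c_l$. So some $\rho>1/q$ works at all temperatures whenever $c\le c_l/(\omega q)$. For SAT this is the whole range $c\le c_l$. It extends to about $4^{k-1}/k^2$ clauses per variable, although NAE-satisfiability distinguishes the two ensembles beyond $2^{k-1}\log2$. For large $k$ it contains the condensed phase of random $k$-SAT [14]. For the reweighted law, (2) covers $c\le c_l/2$.

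For graphs, (2) only reaches $c<(q-1)/\theta$. A second argument goes further.

**Theorem 2.** *For every $0<\beta<\infty$ there are $\xi>0$ and $q_0$ such that (a) and (b) hold for graph coloring with the natural law whenever $q\ge q_0$, $0<c\le q^{1+\xi}$ and $1/q<\rho\le q^{-1/2}$.*

This range extends far into the glass phase. Indeed, the liquid free energy $\log q+\frac c2\log(1-\theta/q)$ has negative entropy once $c$ exceeds a $\beta$-dependent multiple of $q\log q$.

**Theorem 3.** *(i) For an admissible law, if $1/q<\rho\le1$ and $\omega c(k-1)\lambda\rho^{k-2}\le1$, then $N^{-1}\min_{\Omega_\rho}H\to e(c)$ in probability in the planted ensemble.*

*(ii) Let $c_s/k$ be the satisfiability threshold of random $k$-SAT. Consider planted $k$-SAT with the natural law and $k\ge7$, or with the reweighted law and $k\ge6$. There is $\rho>1/2$ such that w.h.p. $\Omega_\rho$ contains a solution if $c<c_s$, and contains none if $c>c_s$. For large $k$ one may take $\rho=1-e^{-k/10}$.*

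For coloring and NAE-SAT, the first moment gives $e(c)>0$ when $c>kq^{k-1}\log q$. With the natural law, part (i) therefore covers the onset of positive energy as soon as $k(k-1)q\log q<q^{k-1}-1$. This holds for all but finitely many pairs $(q,k)$ with $k\ge3$: for $q\ge18$ if $k=3$, $q\ge5$ if $k=4$, $q\ge3$ if $k=5,6$, and all $q$ if $k\ge7$.

*Planting removes nothing —* The lower bounds follow from the usual interpolation [7,8].

Given replicas $\sigma^1,\dots,\sigma^j$ and a pattern $X\in\mathbb Z_q^j$, let $\pi_a(X)$ be the fraction of the literals in $L_a$ that take the value $X_i$ under $\sigma^i$ for every $i$. Write $\pi(X)=(\pi_a(X))_a$. With $\bar x=q^{-1}\sum_ax_a$, define

$$G_X(x)=\mathbb E_B\big[\mathbf 1\{X\in B^j\}\,g_B(x)\big],\qquad \bar G_X(x)=\mathbb P(X\in B^j)\,\bar x^k.$$

All $j$ replicas violate a planted constraint with probability $\sum_XG_X(\pi(X))$. They all violate a random constraint with probability $\sum_X\bar G_X(\pi(X))$.

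Condition (1) has two consequences. First, by continuity, all $\partial_ag_B(1,\dots,1)$ are equal, so each label is uniform under $P_B$. Second, along the segment from $(\bar x,\dots,\bar x)$ to $x$, the derivative of $g_B$ is $\frac1{2q}\sum_{a,b}(x_a-x_b)(\partial_ag_B-\partial_bg_B)$. Hence

$$g_B(x)\le\bar x^k,\quad\text{with equality exactly when }x\text{ is constant.}\tag{3}$$

**Lemma 1.** *Let $D,D'$ be two laws for a constraint. Suppose that every tuple of replicas is no more likely to jointly violate a $D$-constraint than a $D'$-constraint. Then $\mathbb E_De^{-uZ(\Omega)}\le\mathbb E_{D'}e^{-uZ(\Omega)}$ for all $\Omega$, $u>0$ and $\beta\le\infty$.*

*Proof.* Draw the constraints from $tD+(1-t)D'$. The $t$-derivative of $\mathbb Ee^{-uZ(\Omega)}$ is $cN/k$ times the difference between the effects of one extra $D$-constraint and one extra $D'$-constraint. An extra constraint $C$ multiplies $e^{-uZ(\Omega)}$ by

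$$\sum_{j\ge0}\frac{(u\theta)^j}{j!}\Big(\sum_{\sigma\in\Omega}e^{-\beta H(\sigma)}\mathbf 1\{\sigma\text{ violates }C\}\Big)^j.$$

Expanding the powers shows that the derivative is nonpositive. ∎

Given a partition of the variables, the *block law* picks a block with probability proportional to its size and draws a random constraint inside it. It produces independent random instances of degree $c$ on the blocks. Lemma 1 applies to the pair (planted, random) by (3), and to the pair (random, block) by convexity of $x^k$.

Since $\log Z=\int_0^\infty(e^{-u}-e^{-uZ})\,du/u$, the second comparison shows that $\mathbb E\log Z$ is superadditive in the random ensemble. The Poincaré inequality for Poisson processes gives $\operatorname{Var}\log Z\le\beta^2cN/k$, also when the configurations carry extra deterministic weights. So $f$ exists. So does $e=-\lim_{\beta\to\infty}f/\beta$, because

$$0\le\log Z(\Omega)+\beta\min_\Omega H\le N\log q.\tag{4}$$

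**Lemma 2.** *Let $\beta\le\infty$ and $\rho>1/q$. If $Z\ge e^{\phi N}$ w.h.p. in the random ensemble, then $Z(\Omega_\rho)>e^{\phi N}/N$ w.h.p. in the planted ensemble.*

*Proof.* Cut each color class of $\tau$ into $M$ nearly equal blocks. In the block ensemble, $Z\ge e^{\phi N}$ w.h.p.

Condition on $Z>0$ and sample $\sigma$ from the Gibbs measure. Averaged over the instance, the restrictions of $\sigma$ to the blocks are independent, and the law of each is invariant under a shift of the colors. So each $R_{as}$ has mean $1/q$ and variance $O(1/M)$. By the Chebyshev and Markov inequalities, $Z(\Omega_\rho)\ge Z/2$ with probability $1-O(1/M)$.

With $u=Ne^{-\phi N}$, Lemma 1 now gives

$$\mathbb P_{\rm planted}\big(Z(\Omega_\rho)\le1/u\big)\le3\,\mathbb E_{\rm block}\,e^{-uZ(\Omega_\rho)}\le O(1/M)+o(1).$$

Let $M\to\infty$. ∎

This proves the lower bound in (a), for both Theorems 1 and 2.

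*Probes and the cavity equation —* For the upper bound, let $\beta<\infty$. Fix $\rho'>\rho$ and $\eta>0$, to be chosen later. For $t\in[0,1]$, draw each constraint from the planted law with probability $t$ and from the random law otherwise. Give $\sigma$ the weight $\exp[-\beta H(\sigma)+NW(R(\sigma))]$, where

$$W(R)=t\eta\,U(R)-\frac1q\sum_{a,s}p(R_{as}),\qquad U(R)=\sum_s(\bar G_s-G_s)(R_{\cdot s}),$$

and $p(x)=C_0(x-\rho)_+^2$. By (3), $0\le U(R(\sigma))\le1$, and $U$ vanishes only when all rows of $R$ agree. The convex penalty $p$ excludes the planted state. The reward $U$ will give (b).

We add a perturbation that enforces stochastic stability, a standard device [15]. A *probe* is a positive continuous function $\psi(s_1,\dots,s_m;R)$ on $\mathbb Z_q^m\times[0,1]^{q\times q}$, together with labels $a_1,\dots,a_m$. A *copy* of it is the function of $\sigma$ obtained by inserting $R(\sigma)$ and the values of independent uniform literals from $L_{a_1},\dots,L_{a_m}$. When probes are multiplied, they use independent literals.

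Choose probes $\psi_1,\psi_2,\dots$, of arities $m_n\ge1$, whose logarithms are polynomial in $R$ and uniformly dense for every list of labels. Choose $\epsilon_n>0$ with $\sum_n\epsilon_n(m_n+\|\log\psi_n\|_{C^1})\le1$. For each $n$, multiply the weight by a Poisson number, of mean $\epsilon_n\sqrt N$, of independent copies of $\psi_n$. The largest resulting change of a log-weight has mean at most $\sqrt N$.

Let $Z_t$ and $\langle\cdot\rangle$ be the resulting partition function and Gibbs average. W.h.p. there are at most $2cN/k$ constraints, so any configuration in $\Omega_\rho$ has weight at least $e^{-2\beta cN/k-o(N)}$. The complement of $\Omega_{\rho'}$ has total weight at most $q^Ne^{N\eta-Np(\rho')/q+o(N)}$. For $C_0$ large, therefore,

$$\mathbb E\big\langle\mathbf 1\{\sigma\notin\Omega_{\rho'}\}\big\rangle\to0.\tag{5}$$

Fix $t>0$ and put $\mathcal E_N[\psi]=\mathbb E\log\langle\psi\rangle$, using a fresh copy of $\psi$. This functional is $1$-Lipschitz in $\log\psi$ for the uniform norm. Hence every subsequence has a further subsequence along which $\mathcal E_N[\psi]$ converges to a limit $\mathcal E[\psi]$ for all probes. We work along such a subsequence.

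The replica averages used below then converge too. They are combinations of the Taylor coefficients of functions $r\mapsto\mathcal E_N[\psi(1-rF)]$ with $|F|\le1$, and these coefficients are uniformly bounded.

A *stub* is a constraint whose first literal is left open. Its type is $(B,b_2,\dots,b_k)$, where the $b_i$ are the labels of its other literals. It defines a vector $z\in\{0,1\}^q$, with $z_s=1$ if $s\in B$ and these $k-1$ literals all take the value $s$. At most one entry of $z$ is nonzero.

Given a field $h(s)=h(s;R)$ and a Poisson family of stubs with intensity $\nu$ on the types, set

$$\chi_s=e^{h(s)}\prod_{\rm stubs}(1-\theta z_s),\qquad\Phi(\nu,h)=\mathbb E_\nu\,\mathcal E\Big[\sum_s\chi_s\Big].$$

The intensity and field seen by a literal of label $a$ are

$$\nu_a(B,b_2,\dots,b_k)=c\,\mathbb P(B)\big[tq\,P_B(a,b_2,\dots,b_k)+(1-t)q^{1-k}\big],\qquad h_a(s)=q\,\frac{\partial W}{\partial R_{as}}.$$

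Each $\nu_a$ has total mass $c$.

**Lemma 3.** *(i) $\mathcal E[\psi\psi']=\mathcal E[\psi]+\mathcal E[\psi']$.*

*(ii) Let the first literal of $\psi$ have label $a$, and let $\psi(s)$ denote $\psi$ with this literal set to $s$. With $\chi$ built from the field $h_a$,*

$$\mathcal E[\psi]=\mathbb E_{\nu_a}\mathcal E\Big[\sum_s\chi_s\,\psi(s)\Big]-\Phi(\nu_a,h_a).\tag{6}$$

Part (i) is a weak form of the Franz–De Sanctis identities [16].

*Proof.* (i) The difference $\mathcal E_N[\psi\psi_n]-\mathcal E_N[\psi_n]$ is $\mathcal E_N[\psi]$ computed with one more copy of $\psi_n$ in the system. Adding one to a Poisson variable of diverging mean changes its law by $o(1)$ in total variation. This proves the claim for $\psi'=\psi_n$, and density gives the rest.

(ii) By symmetry we may fix the first literal; call its variable $o$. Form a reduced system by deleting $o$ and all constraints and copies that contain it. In the remaining weights, replace $R$ by the matrix $R'$ that omits the contribution of $o$. Let $\mathcal E'_N$ be the functional of this system.

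W.h.p. no copy contains $o$ and no constraint contains it twice. Replacing $R$ by $R'$ in the copies changes the log-weights by $O(N^{-1/2})$ in mean. If the fixed literal has value $s$, then

$$NW(R)=NW(R')+h_a(s;R')+O(1/N).$$

Indeed, in coloring $o$ adds $q/N$ to $R_{as}$. In the signed problems it adds $1/N$ to both $R_{as}$ and $R_{a+1,s+1}$, and the two partial derivatives of $W$ agree by the shift symmetry.

The constraints at $o$ form a Poisson family of stubs of intensity $(1+o(1))\nu_a$, independent of the reduced system. In the signed problems, a constraint containing the opposite literal is first rewritten by negating all its literals and shifting $B$. Since $\log\langle\psi\rangle$ is bounded, we obtain

$$\mathcal E_N[\psi]=\mathbb E_{\nu_a}\Big\{\mathcal E'_N\Big[\sum_s\chi_s\psi(s)\Big]-\mathcal E'_N\Big[\sum_s\chi_s\Big]\Big\}+o(1).$$

The proof of (i) shows that $\mathcal E'_N$ is also additive up to $o(1)$. Taking $\psi$ independent of its first literal therefore gives $\mathcal E'_N-\mathcal E_N\to0$ on every probe. Dominated convergence yields (6). ∎

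*A variable cannot amplify —* The next lemma is the heart of the proof. It uses only the additivity in Lemma 3(i).

A *message* is a pair $m=(\psi,y)$. Here $\psi$ is a probe, and $y$ is a continuous $\mathbb R^q$-valued function of the same arguments with $\sup|y|<1$ in Euclidean norm. Let $\chi=(\chi_s)$ be any $q$ probes on a common list of literals. Using independent literals for $m$, $m'$ and $\chi$, define

$$K(m,m')=\mathcal E[\psi]+\mathcal E[\psi']-\mathcal E\big[\psi\psi'(1-y\cdot y')\big],$$

$$Q_\chi(m,m')=\mathcal E\Big[\psi\psi'\sum_s\chi_s(1-y_s)(1-y'_s)\Big].$$

Thus $K$ joins two messages directly, while $Q_\chi$ joins them through a variable. Extend both bilinearly to finite formal combinations of messages. Call a combination *neutral* if its coefficients sum to zero.

**Lemma 4.** *The form $K$ is positive semidefinite. With $\|u\|^2=K(u,u)$, every $\chi$ and all neutral $u,u'$ satisfy*

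$$|Q_\chi(u,u')|\le\|u\|\,\|u'\|.\tag{7}$$

*Proof.* Let $u=\sum_iu_im_i$. Take $n$ independent copies of each $m_i$, indexed jointly by $I$. Reweight the Gibbs measure by the product $\Psi$ of all their probes. The Gram matrix $\langle y^I\cdot y^J\rangle_\Psi$ is positive semidefinite. By Schur's product theorem, so is the matrix

$$-\log\big(1-\langle y^I\cdot y^J\rangle_\Psi\big).$$

For $I\ne J$, the expectation of this entry is $\mathcal E_N[\Psi]-\mathcal E_N[\Psi(1-y^I\cdot y^J)]$. By additivity the other copies cancel in the limit, leaving $K$ of the two messages. The diagonal entries are bounded independently of $n$. Testing against the vector with entries $u_i/n$ gives $K(u,u)\ge-O(1/n)$, which proves positivity.

Additivity also gives $K(m,m')=-\lim\mathbb E\log(1-\langle y\cdot y'\rangle_{\psi\psi'})$. Hence

$$|K(m,m')|\le-\log\big(1-\sup|y|\,\sup|y'|\big).\tag{8}$$

Fix $0<r<1$. Pass a message through a fresh copy of $\chi$ by setting

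$$T(\psi,y)=\Big(\psi\sum_s\tilde\chi_s,\ \frac{r\,\tilde\chi}{\sum_s\tilde\chi_s}\Big),\qquad\tilde\chi_s=\chi_s(1-ry_s).$$

The new vector has norm at most $r$, so this is a message. Extend $T$ linearly; it preserves neutrality.

Let $Q^r$ be $Q_\chi$ with $ry,ry'$ in place of $y,y'$. Then $K(Tm,m')+Q^r(m,m')$ is a function of $m$ plus a function of $m'$. On neutral combinations, therefore, $K(Tu,u')=-Q^r(u,u')$. In particular $T$ is symmetric for $K$ on these combinations.

We now use the iterated Cauchy–Schwarz argument of Osterwalder and Schrader [17]:

$$\|T^nu\|^2=K(T^{n-1}u,T^{n+1}u)\le\|T^{n-1}u\|\,\|T^{n+1}u\|.$$

If $\|Tu\|>\|u\|$, this forces $\|T^nu\|$ to grow exponentially. But (8) gives

$$\|T^nu\|^2\le\Big(\sum_i|u_i|\Big)^2\log\frac1{1-r^2}\qquad\text{for all }n\ge1.$$

So $\|Tu\|\le\|u\|$, and $|Q^r(u,u')|\le\|u\|\,\|u'\|$. Let $r\to1$, using the continuity of $\mathcal E$. ∎

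*Planting adds nothing —* We prove the upper bounds in Theorem 1. Choose $\rho'>\rho$ with $\kappa':=\kappa(\rho')<1$, and put $\eta=(1-\kappa')c\theta/(2k)$. Fix labels $a\ne b$ and define

$$\delta(X)=\pi_a(X)-\pi_b(X),\qquad d(X)=\frac{tqc}{k}\,(\partial_bG_X-\partial_aG_X)(\pi(X)),$$

$$\Delta=\sum_{j\ge1}\frac{\theta^j}{j}\,\lim\mathbb E\Big\langle\sum_{X\in\mathbb Z_q^j}\delta(X)\,d(X)\Big\rangle.$$

By (1), every product $\delta(X)d(X)$ is nonnegative, and the sums over $X$ are bounded uniformly in $j$. We will show that $\Delta=0$.

Attach to each stub type the message $(1,\theta z)$. Let $w$ be the combination of these messages with coefficients $\nu_a-\nu_b$; it is neutral. Averaging over the literals of the stub gives

$$\sum_{\rm types}(\nu_a-\nu_b)\;\mathbb E\prod_{i\le j}z_{X_i}(\sigma^i)=-d(X).\tag{9}$$

If $\sigma^1\in\Omega_{\rho'}$, every entry of $\pi(X)$ is at most $\rho'$. Since $\mathbb P(X\in B^j)\le\omega$, condition (1) then gives $\theta|d(X)|\le\kappa'|\delta(X)|$. This is where the distance from the planted state enters. Expanding the logarithm in $K$ and using (5) and (9),

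$$\|w\|^2=\sum_{j\ge1}\frac{\theta^{2j}}{j}\,\lim\mathbb E\Big\langle\sum_Xd(X)^2\Big\rangle\le\kappa'\Delta.$$

For $x\in[0,1]$ put $\nu_x=\nu_b+x(\nu_a-\nu_b)$, and let $\varphi_a(x)=\Phi(\nu_x,h_a)$ and $\varphi_b(x)=\Phi(\nu_x,h_b)$. Each derivative in $x$ inserts one stub with the neutral coefficients $\nu_a-\nu_b$. So both second derivatives have the form $\mathbb E_{\nu_x}Q_\chi(w,w)$, and Lemma 4 gives

$$\varphi_a''\le\kappa'\Delta,\qquad\varphi_b''\le\kappa'\Delta\qquad\text{on }[0,1].\tag{10}$$

Apply (6) to the probes $1-\theta z_s$ and use (9). This gives

$$\varphi_a'(1)=\sum_{j\ge1}\frac{\theta^j}{j}\,\lim\mathbb E\Big\langle\sum_X\pi_a(X)\,d(X)\Big\rangle,$$

and the same formula for $\varphi_b'(0)$ with $\pi_b$ in place of $\pi_a$. Thus $\varphi_a'(1)-\varphi_b'(0)=\Delta$. By Taylor's formula and (10),

$$J:=[\varphi_a(0)-\varphi_a(1)]+[\varphi_b(1)-\varphi_b(0)]\le-(1-\kappa')\Delta.\tag{11}$$

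We bound $J$ from below by pairing its four terms the other way. Equation (6) for the probe $e^{h_b(s)-h_a(s)}$, followed by Jensen's inequality, gives

$$\varphi_b(1)-\varphi_a(1)\ge\lim\mathbb E\Big\langle\sum_sR_{as}\,\big(h_b(s)-h_a(s)\big)\Big\rangle.$$

Exchanging $a$ and $b$ gives the corresponding bound on $\varphi_a(0)-\varphi_b(0)$. Moreover,

$$h_a(s)-h_b(s)=\frac{\eta k}{c}\,d(s)-\big[p'(R_{as})-p'(R_{bs})\big].$$

Since $p'$ is nondecreasing, the penalty contributes with a favorable sign. Hence

$$J\ge-\frac{\eta k}{c}\,\lim\mathbb E\Big\langle\sum_s\delta(s)\,d(s)\Big\rangle\ge-\frac{\eta k}{c\theta}\,\Delta=-\frac{1-\kappa'}2\,\Delta.$$

Together with (11), this forces $\Delta=0$.

By the strict inequality in (1) and compactness, $\pi_a(X)-\pi_b(X)\to0$ in probability for all $a,b$ and every pattern with $\mathbb P(X\in B^j)>0$. Every subsequence has a further subsequence with this property, so it holds along the full sequence, for each $t>0$. Now

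$$\frac1N\frac{d}{dt}\,\mathbb E\log Z_t=\eta\,\mathbb E\langle U\rangle+\frac ck\sum_{j\ge1}\frac{\theta^j}{j}\,\mathbb E\Big\langle\sum_{X\in\mathbb Z_q^j}(\bar G_X-G_X)(\pi(X))\Big\rangle.$$

Each average on the right lies in $[0,1]$ and tends to zero by (3). By bounded convergence, and since $W\le0$ at $t=0$,

$$\mathbb E\log Z_1=\mathbb E\log Z_0+o(N)\le Nf(c,\beta)+o(N).$$

Remove the perturbation and apply the variance bound. Since $p$ vanishes on $\Omega_\rho$, the planted ensemble satisfies w.h.p.

$$\sum_{\sigma\in\Omega_\rho}e^{-\beta H(\sigma)+N\eta U(R(\sigma))}\le e^{Nf(c,\beta)+o(N)}.$$

As $U\ge0$, this completes (a). By (3) and compactness, $U$ is bounded away from zero when two rows of $R$ differ by $\varepsilon$ in some entry. This gives (b) and proves Theorem 1. ∎

*Graph coloring at finite temperature —* Condition (2) was used only to obtain (10). To prove Theorem 2, it suffices to establish (10) with another constant $\kappa'<1$, independent of $t$, $\eta$ and $C_0$. For $k=2$ the constraint gives no gain, so we must extract one from the variable.

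Take $\rho'=2q^{-1/2}$ and put $c_*=c/(q-1)$. A stub is now a single neighbor. For $|r|<1$, let $v_r$ be the message $(1,rz)$ with a neighbor of label $a$, minus the same message with label $b$. Put

$$A_j=\frac1j\lim\mathbb E\Big\langle\sum_{X\in\mathbb Z_q^j}\delta(X)^2\Big\rangle,\qquad A=\sum_{j\ge1}\theta^jA_j.$$

Then $w=-tc_*v_\theta$, $\Delta=tc_*A$ and $K(v_r,v_{r'})=\sum_j(rr')^jA_j$.

The map $v_r\mapsto(r^j\sqrt{A_j})_j$ is an isometry whose range has dense span in $\ell^2(\{j:A_j>0\})$. In the Hilbert completion we can therefore write $v_r=\sum_jr^jv^{(j)}$, with orthogonal vectors satisfying $\|v^{(j)}\|^2=A_j$.

We treat $\varphi_a$; the case of $\varphi_b$ is identical, starting from $x=0$. By Lemma 4, $\bar Q=\mathbb E_{\nu_x}Q_\chi$ extends to a bilinear form of norm at most one. Fix an integer $L\ge1$. We estimate $\bar Q(v^{(i)},v^{(j)})$ directly for $i,j\le L$.

Let $\langle\cdot\rangle_\chi$ average over replicas of the pair $(\sigma,s)$, weighted by the Gibbs measure times $\chi_s$. For $j$ replicas, let $S=(s^1,\dots,s^j)$ be the pattern of the added variable. Set

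$$I_j(x)=\mathbb E_{\nu_x}\lim\mathbb E\langle\delta(S)^2\rangle_\chi.$$

Apply (6) to $1-r\mathbf 1\{s=s'=s''\}$ and compare the coefficients of $r^j$. Taking the signed sum over the labels $a,b$ for $s'$ and $s''$, and using (5), we get

$$I_j(1)=\lim\mathbb E\Big\langle\sum_X\pi_a(X)\,\delta(X)^2\Big\rangle\le\rho'jA_j.$$

Let $F=\delta(S)^2$. One more stub changes $\langle F\rangle_\chi$ into

$$\frac{\big\langle F\prod_{i\le j}(1-\theta z_{s^i}(\sigma^i))\big\rangle_\chi}{(1-\theta\langle z_s\rangle_\chi)^j}.$$

This is at least $\langle F(1-\theta\sum_iz_{s^i}(\sigma^i))\rangle_\chi$. By convexity it is at most $\langle F\rangle_\chi(1+e^{\beta j}\langle z_s\rangle_\chi)$. On $\Omega_{\rho'}$, the mean of $z_s$ over the new neighbor is at most $\rho'$. Since $j\theta\le e^{\beta j}$, it follows from (5) that $|I_j'|\le2c_*\rho'e^{\beta j}I_j$. By Gronwall's inequality,

$$I_j(x)\le\zeta\,jA_j\quad(j\le L),\qquad\zeta:=\rho'\exp\big(2c_*\rho'e^{\beta L}\big).\tag{12}$$

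The number $\bar Q(v^{(i)},v^{(j)})$ is the coefficient of $r^ir'^j$ in $\bar Q(v_r,v_{r'})$. To find it, expand for small $r,r'$:

$$\log\langle(1-rz_s)(1-r'z'_s)\rangle_\chi=-\sum_{n\ge1}\frac1n\,\langle rz_s+r'z'_s-rr'z_sz'_s\rangle_\chi^n.$$

The terms of bidegree $(i,j)$ correspond to lattice paths from $(0,0)$ to $(i,j)$ with three kinds of steps, so there are at most $3^{i+j}$ of them. After the signed average over the two neighbors, each has the form $\pm n^{-1}\langle\delta(S')\delta(S'')\rangle_\chi$. Here $S'$ and $S''$ are the patterns on subsets of $i$ and $j$ replicas, and $n\ge\max(i,j)$. Cauchy–Schwarz and (12) give

$$|\bar Q(v^{(i)},v^{(j)})|\le3^{i+j}\,\zeta\sqrt{A_iA_j}\qquad(i,j\le L).$$

Split $v_\theta=v'+v''$ into degrees at most $L$ and degrees above $L$. Then

$$\bar Q(v',v')\le\zeta\Big(\sum_{j\le L}3^j\theta^j\sqrt{A_j}\Big)^2\le2\cdot9^L\zeta A.$$

Also $\|v''\|^2\le\theta^LA$ and $\|v'\|^2\le\|v_\theta\|^2\le A$. So the remainder $\bar Q(v',v'')+\bar Q(v'',v_\theta)$ is at most $2\theta^{L/2}A$. This proves (10) with

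$$\kappa'=2c_*\big(\theta^{L/2}+9^L\zeta\big).$$

Finally choose

$$L=\Big\lfloor\frac{\log q}{4(\beta+\log9)}\Big\rfloor,\qquad0<\xi<\min\Big\{\frac14,\ \frac{\log(1/\theta)}{8(\beta+\log9)}\Big\}.$$

Then $9^L$ and $e^{\beta L}$ are at most $q^{1/4}$, while $c_*\le2q^\xi$ and $\zeta=O(q^{-1/2})$. Hence $\kappa'\to0$ as $q\to\infty$, and Theorem 2 follows. ∎

*The last non-planted solution —* Part (i) of Theorem 3 follows from Theorem 1(a) and (4) by letting $\beta\to\infty$.

For part (ii) we use Theorem 1.1 of [18], which builds on work of Carenini and of OpenAI and concerns the same Poisson model. For every $k\ge3$ it provides $c_s\in(0,\infty)$ such that random $k$-SAT is satisfiable w.h.p. when $c<c_s$, while $e(c)>0$ when $c>c_s$.

For $c<c_s$, Lemma 2 with $\beta=\infty$ and $\phi=0$ gives a solution in $\Omega_\rho$, for every $\rho>1/2$.

For $c>c_s$, we may assume by monotonicity that $c$ is close to $c_s$. The first moment gives $c_s\le k2^k\log2$. So part (i) applies for some $\rho>1/2$, and excludes solutions in $\Omega_\rho$, provided

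$$2\log2\cdot k(k-1)\,\lambda<1.$$

For the natural law this holds when $k\ge7$. For the reweighted law it holds when $k\ge6$, since then $1+\gamma>1.9$ and so $\lambda<1.9^{-k}$.

Now let $k$ be large. Then $\lambda\le2^{2-k}$, and the same argument works with $\rho=1-3\log k/k$, because $\rho^{k-2}=O(k^{-3})$. It remains to exclude solutions at distance $xN$ from $\tau$ or its complement, for $e^{-k/10}\le x\le3\log k/k$.

Under either law, every non-constant label tuple has probability at least $2^{-k-1}$. Also $c/k>c_s/k\ge2^{k-1}$ by [13]. So the expected number of such solutions is at most

$$2\exp\Big\{N\Big[x\log\frac ex-\frac14\big(1-x^k-(1-x)^k\big)\Big]\Big\}.$$

For $x\le1/k$, the square bracket is at most $x(1+k/10-k/8)<0$. For $x\ge1/k$, it is at most $o_k(1)-1/8<0$. A union bound over the distance completes the proof. ∎

*Conclusion —* In the ranges of Theorems 1 and 2, the planted ensemble contains a phase with exactly the free energy of the random ensemble. Every singularity of that free energy inside these ranges, including condensation, therefore occurs at the same place in both. Under the assumptions of Theorem 3(ii), this phase also loses its last solution at the random $k$-SAT threshold.

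In the signed problems, Theorem 1 also shows that the phase is metastable. Take $1/2<\rho_1<\rho$, and start a reversible single-flip dynamics from the Gibbs measure conditioned on $\Omega_{\rho_1}$. At each step it lies in $\Omega_\rho\setminus\Omega_{\rho_1}$ with probability at most $Z(\Omega_\rho\setminus\Omega_{\rho_1})/Z(\Omega_{\rho_1})$. It therefore needs exponential time to approach the planted solution.

Parts of the picture in [1] remain open. We do not cover graph coloring at zero temperature, nor all degrees up to $c_l$ outside $k$-SAT with the natural law. For the number of exact solutions we prove only the comparison in Lemma 2, and we do not compare the geometry of the clusters. Graph coloring at zero temperature would follow, for large $q$, from a gain in (7) like the one behind Theorem 2 but uniform in $\beta$.
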